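# A 3/7-Approximation for Interval Scheduling with Monotone Submodular Profit

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing pairwise disjoint intervals from an explicit list so as to maximize a nonnegative submodular profit function given by a value oracle. For monotone profits we give a randomized polynomial-time algorithm whose expected profit is at least $3/7$ of the optimum. The best factor known to us was $1/4$, and Chekuri and Quanrud asked whether it could be improved. We also obtain a deterministic factor $(3-\sqrt5)/2-\varepsilon$ for monotone profits and every fixed $\varepsilon>0$, and an expected factor $0.29$ without monotonicity. The main tool is a repeated reweighting of the time axis, guided by the algorithm's own upper bounds, which reduces the problem to one on a tree at an arbitrarily small loss. The running times are polynomials of very large degree, and we do not show that the factors are optimal.

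**Keywords:** interval scheduling, submodular maximization, interval graphs, resource allocation, approximation algorithms.

## 1 Introduction

Bar-Noy, Bar-Yehuda, Freund, Naor and Schieber [1] studied activities that compete for a reusable resource. An activity offers several *instances*, each with a time interval and a profit, and it is rewarded only once. When every instance occupies the whole resource, their local ratio algorithm earns half of the optimum. This one result covers a single machine, unrelated machines and, with an arbitrarily small further loss, time windows.

The rule that an activity is rewarded once is the simplest form of diminishing returns. The profit of a set of instances is the sum, over activities, of the best profit among their instances in the set, and this is a monotone submodular function. In many applications different activities are redundant as well. Two observations may image the same region, or two broadcasts may reach the same audience. We therefore allow an arbitrary submodular profit.

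With linear profits the problem is solved exactly by dynamic programming. The difficulty with submodular profits comes from nesting. A long interval may hide many short ones, each valuable on its own, and their joint value is the answer to a problem of the same kind. A naive recursion loses at every level of nesting. Intervals that overlap without nesting also prevent the recursion from splitting the input cleanly.

### 1.1 Previous Work and Our Contribution

**A single machine.** Feldman [14] obtained factors $1/4$ for monotone and $1/(2e)$ for nonnegative submodular profits, using contention resolution [10]. Chekuri and Quanrud [9] reached $1/4$ for monotone profits with a deterministic primal-dual algorithm. They ask explicitly whether $1/4$ can be beaten on interval graphs. The problem contains maximization under a cardinality constraint, so polynomially many queries cannot beat $1-1/e$ [17]. We prove the following.

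**Theorem 1.1.** *Given $n$ intervals and a value oracle for a nonnegative submodular function $f$, a randomized polynomial-time algorithm finds a set $S$ of pairwise disjoint intervals with*

- *$\mathbb E f(S)\ge\frac37\,\mathrm{OPT}$ if $f$ is monotone, and*
- *$\mathbb E f(S)\ge0.29\,\mathrm{OPT}$ in general.*

**Theorem 1.2.** *For nonnegative monotone submodular $f$ and every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm achieves the factor $(3-\sqrt5)/2-\varepsilon$, where $(3-\sqrt5)/2>0.381$.*

**Several machines, rings and bandwidth.** The same factors hold for unrelated machines and for disjoint arcs on a ring. For monotone profits they also hold for identical machines. With arbitrary widths, uniform capacity and monotone profits we obtain an expected factor $1/8.17$. These consequences are in Section 6.

**Special profit functions.** For the profits of [1] described above, the factor $1/2$ of [1, 2] is better than ours. With unit profits still more is known, both for explicit lists [11] and for time windows [19, 20]. Those algorithms use the identities of the activities, which a value oracle does not supply.

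**Techniques and their sources.** We cut time into nested blocks and enumerate a constant number of intervals in each. Blocks with enumerated configurations are due to Chuzhoy, Ostrovsky and Rabani [11], and hierarchical shifting appears in [8, 13]. Shifting alone does not suffice here. A short interval adjacent to a long one almost always lies in a block that the long one enters, and that block may hold most of the profit. We deal with this by stretching the time axis wherever the algorithm's upper bound is concentrated. The doubling argument is the iterative reweighting of [3, 12].

On the resulting tree we use two procedures. The deterministic one exchanges intervals only when the gain exceeds the loss by a fixed factor, as in streaming algorithms [7]. The randomized one samples from the root downwards, as in [15], and its analysis uses random arrival times, as in [5]. In both, displaced intervals are charged only to solutions that enter the block where the displacement occurred. This local charging and the reweighting of the time axis are the new ingredients.

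**What remains open.** We do not determine the best possible factor, and our algorithms are not practical.

## 2 Preliminaries

The input is a set $\mathcal I$ of $n$ *instances*, each a nonempty half-open interval, and an oracle for a submodular function $f:2^{\mathcal I}\to\mathbb Q_{\ge0}$. A *schedule* is a set of pairwise disjoint instances, and $\mathrm{OPT}$ is the largest profit of a schedule. Put
$$F=\max\Big\{f(\emptyset),\ \max_{I}f(\{I\})\Big\}\le \mathrm{OPT}.$$
We assume $F>0$, since otherwise $f$ is identically zero.

Sort the $2n$ endpoints, placing end-times before start-times in case of a tie. Moving the endpoints to any distinct positions in this order preserves the set of schedules.

Write $f(A\mid P)=f(A\cup P)-f(P)$. Fix an order on the instances, let $T_{<I}$ be the part of $T$ that precedes $I$, and define
$$m(T\mid P)=\sum_{I\in T}\max\{0,\ f(I\mid P\cup T_{<I})\}.$$
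Then $m(T\mid P)$ is nonincreasing in $P$ and lies between $0$ and $|T|F$. It is at least $f(T\mid P)$, with equality when $f$ is monotone.

We use two known facts.

**Lemma 2.1** ([4]). *Let $g$ be nonnegative and submodular, and let the random set $Q$ contain each element with probability at most $\lambda$. Then $\mathbb E g(Q)\ge(1-\lambda)g(\emptyset)$.*

**Lemma 2.2** (exponential weights, [6, Theorem 2.2]). *Suppose that at most $2^n$ options receive gains in $[0,G]$ in each of $M$ steps. In each step, give an option probability proportional to $\exp(\eta\cdot\text{its past total gain})$, where $\eta=\sqrt{n/M}/G$. For every sequence of gains, the average over steps of the expected gain is at least the average gain of the best option minus $G\sqrt{n/M}$.*

### 2.1 Block Trees and Certificates

A *block tree* is a rooted tree whose nodes, the *blocks*, are intervals. The root is the whole line, and the children of a block are disjoint subintervals of it. Some instances are *kept*, and each kept instance is assigned to a non-root block that contains it. We write $A\preceq B$ if $A$ is $B$ or an ancestor of $B$.

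A *bundle* of $B$ is a schedule, possibly empty, of instances assigned to $B$. For a bundle $T$, let $N(T)$ be the set of children of $B$ that meet an instance of $T$. For an instance $I$ assigned to $B$, let $\partial I$ be the set of children of $B$ that meet $I$ but are not contained in it. For a schedule $O$ of kept instances, $O_B$ is the part assigned to $B$. For a function $v$ on blocks, put
$$E_v(O)=\sum_{I\in O}\ \sum_{C\in\partial I}v(C).$$

A *certificate* is a nonnegative function $v$ on blocks and a number $\lambda\in[0,1]$ with two properties.

- **(C1)** For every block $B$, $v(B)$ is at least the sum of $v$ over the children of $B$.
- **(C2)** For every schedule $O$ of kept instances, $(1-\lambda)f(O)\le v(\mathrm{root})+E_v(O)$.

We will have $\lambda=0$ for monotone profits. Section 3 disposes of the error term $E_v$ and of the instances that are not kept. Sections 4 and 5 compute a certificate together with a schedule whose profit is comparable to $v(\mathrm{root})$.

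## 3 Reweighting the Time Axis

Fix an integer $k\ge10$ and put
$$L=3k^3,\qquad b=6k^4+1,\qquad R=k\lceil\log_2(2n)\rceil .$$

Suppose that the endpoints have been placed in $[0,1]$, and let $|I|$ denote length. For $r,i\in\{0,\dots,k-1\}$ we define a block tree.

For $j\ge0$ let $\ell_j=b^{\,r-kj}$. The *cells of level $j$* are the half-open intervals between consecutive points of $(\mathbb Z+i/k)\ell_j$. Since $b\equiv1\pmod k$, each such cell is a union of cells of level $j+1$.

An instance $I$ *has level $j$* if $b\ell_{j+1}<|I|\le\ell_j/b$. It is kept if it has a level $j$ and lies within one cell of level $j$, and it is then assigned to that cell. The non-root blocks are the cells that have an assigned instance, together with all their ancestor cells. In particular, every non-root block contains an instance, and a bundle has at most $b^{k-1}$ instances.

The following scheme can be run with any procedure that computes certificates.

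1. Give each endpoint $p$ the weight $u_p=1$.
2. Repeat for $R$ rounds:
   - (a) Divide $[0,1]$ into $2n$ consecutive segments, one for each endpoint in order, with lengths proportional to the weights. Place each endpoint at the midpoint of its segment.
   - (b) For each of the $k^2$ pairs $(r,i)$, build the block tree and compute a certificate $(v,\lambda)$. Call a non-root block $C$ *dense* if $v(C)>L\,|C|\,v(\mathrm{root})$.
   - (c) *Mark* every endpoint that lies in a dense block of one of these trees. Double the weights of the marked endpoints.

A *run* is one of the $k^2R$ calls to the procedure.

**Lemma 3.1.** *In each round, every instance is kept in at least a $1-3/k$ fraction of the trees.*

**Proof.** Let $e\le0$ be the integer with $b^{e-1}<|I|\le b^e$. The instance has a level exactly when $(r-e)\bmod k\in\{1,\dots,k-2\}$. This fails for two values of $r$.

Now fix $r$ and suppose that $I$ has level $j$. The cell boundaries of level $j$, taken over all $i$, have spacing $\ell_j/k>|I|$, and each belongs to one value of $i$. Hence $I$ is cut for at most one $i$. □

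**Lemma 3.2.** *The total weight never exceeds $16n^2$, and every endpoint is marked in at most $2R/k$ rounds.*

**Proof.** Consider one tree. Its maximal dense blocks are disjoint, so by (C1) their $v$-values sum to at most $v(\mathrm{root})$. Their total length is therefore at most $1/L$. If $v(\mathrm{root})=0$, no block is dense.

Let an endpoint $p$ lie in such a block $C$. Since $C$ contains an instance, its closure contains another endpoint, and hence contains half of the segment of $p$. So this tree marks at most a $2/L$ fraction of the weight.

In one round the total weight thus grows by a factor of at most
$$1+\frac{2k^2}{L}=1+\frac{2}{3k}\le2^{1/k}.$$
At the end it is at most $2n\cdot2^{R/k}\le2^{2R/k}\le16n^2$. An endpoint marked $s$ times has weight $2^s$, so $s\le 2R/k$. □

It follows that every instance has length at least $1/(16n^2)$. Each tree therefore has depth $O(\log n)$ and, for fixed $k$, polynomially many bundles.

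**Proposition 3.3.** *Let $\bar v$ and $\bar\lambda$ be the averages of $v(\mathrm{root})$ and $\lambda$ over all runs. Whatever certificates the procedure returns,*
$$\bar v\ \ge\ (1-\bar\lambda-8/k)\,\mathrm{OPT}.$$

**Proof.** Call an instance *good* in a run if it is kept and neither of its endpoints is marked in that round. By Lemmas 3.1 and 3.2, each instance is good in at least a $1-7/k$ fraction of the runs.

Let $O^*$ be an optimal schedule, and put $w_I=f(I\mid O^*_{<I})$ for $I\in O^*$. Submodularity and optimality give $w_I\ge f(I\mid O^*\setminus\{I\})\ge0$. For a given run, let $O$ be the set of good instances of $O^*$. Submodularity gives
$$0\le\mathrm{OPT}-f(O)\le\sum_{I\in O^*\setminus O}w_I .$$
The right-hand side averages at most $7\,\mathrm{OPT}/k$ over the runs.

Let $I\in O$ have level $j$. Each block in $\partial I$ contains an endpoint of $I$ in its interior. So there are at most two such blocks, and neither is dense. Each has length $\ell_{j+1}<|I|/b$. The instances of $O$ have total length at most 1, so
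$$E_v(O)\le\frac{2L}{b}\,v(\mathrm{root})\le\frac{v(\mathrm{root})}{k}.$$
By (C2),
$$(1+1/k)\,v(\mathrm{root})\ \ge\ (1-\lambda)f(O)\ \ge\ (1-\lambda)\mathrm{OPT}-(\mathrm{OPT}-f(O)).$$
Averaging gives $(1+1/k)\bar v\ge(1-\bar\lambda-7/k)\mathrm{OPT}$, which implies the claim. □

## 4 A Deterministic Algorithm

In this section $f$ is monotone. Subtracting a constant, we may assume $f(\emptyset)=0$. Let $\varphi=(1+\sqrt5)/2$, so that $\varphi(\varphi-1)=1$.

The procedure $\mathrm{Solve}(B,X)$ receives a block $B$ and a set $X$ of instances chosen outside its subtree. It returns a schedule $S_B$, and we write $x(B)=f(S_B\mid X)$. For a family of blocks, $x$ denotes the sum of these values.

1. Set $A=\emptyset$. For each child $C$ of $B$ in turn, compute $S_C=\mathrm{Solve}(C,X\cup A)$ and add $S_C$ to $A$.
2. Find a bundle $T$ of $B$ that maximizes $f(T\mid X\cup A)-\varphi\,x(N(T))$.
3. Return $S_B=T\cup\bigcup_{C\notin N(T)}S_C$.

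We call $\mathrm{Solve}(\mathrm{root},\emptyset)$. Every block is visited once.

**Lemma 4.1.** *The function $x$ satisfies (C1). For every schedule $O$ of instances assigned to the subtree of $B$,*
$$f(O\mid X\cup S_B)\le\varphi\,x(B)+\varphi\,E_x(O).$$

**Proof.** We use induction from the leaves. For the bundle $T$ chosen in Step 2, put
$$a=\sum_Cx(C)=f(A\mid X),\qquad g=f(T\mid X\cup A),\qquad d=x(N(T)).$$
The empty bundle is a candidate, so $g\ge\varphi d$.

Let $K=\bigcup_{C\in N(T)}S_C$. Add these sets to $X\cup S_B$ in the order of Step 1. When $S_C$ is added, the results of all earlier children are present, so its marginal value is at most $x(C)$. Hence $f(K\mid X\cup S_B)\le d$. Since $S_B\cup K=A\cup T$,
$$x(B)\ge a+g-d\ge a,$$
which is (C1).

Let $O^C$ be the part of $O$ assigned to the subtree of a child $C$. By monotonicity and submodularity,
$$f(O\mid X\cup S_B)\le d+f(O_B\mid X\cup A)+\sum_Cf(O^C\mid X\cup A).$$
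Let $\mathcal F$ be the set of children that are contained in an instance of $O_B$. The choice of $T$ gives
$$f(O_B\mid X\cup A)\le g-\varphi d+\varphi\,x(N(O_B))\le g-\varphi d+\varphi\,x(\mathcal F)+\varphi E_x(O_B).$$
For $C\in\mathcal F$ the set $O^C$ is empty. For the other children, induction bounds $f(O^C\mid X\cup A)$ by $\varphi\,x(C)+\varphi E_x(O^C)$. Adding up,
$$f(O\mid X\cup S_B)\le d+g-\varphi d+\varphi a+\varphi E_x(O).$$
Finally, $g\ge\varphi d$ is equivalent to $d+g\le\varphi g$. The right-hand side is thus at most $\varphi(a+g-d)+\varphi E_x(O)$, and $a+g-d\le x(B)$. □

**Proof of Theorem 1.2.** At the root, Lemma 4.1 gives $f(O)\le(1+\varphi)x(\mathrm{root})+\varphi E_x(O)$. So $v=(1+\varphi)x$ and $\lambda=0$ form a certificate, and $v(\mathrm{root})=(1+\varphi)f(S_{\mathrm{root}})$. By Proposition 3.3, the best schedule over all runs has profit at least $(1-8/k)\mathrm{OPT}/(1+\varphi)$. Since $1/(1+\varphi)=(3-\sqrt5)/2$, a large constant $k$ suffices. □

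## 5 A Randomized Algorithm

We use two parameters:
$$(\theta,\gamma)=(0.569,\ 0.01)\ \text{ for monotone } f,\qquad(\theta,\gamma)=(0.54,\ 0)\ \text{ in general}.$$
For $0\le t\le\theta$ define
$$\omega(t)=(1-\gamma)e^{t-\theta},\qquad z(t)=\gamma+\omega(t),\qquad W(t)=\int_t^\theta\omega=1-z(t).$$
Put $\alpha=W(0)=(1-\gamma)(1-e^{-\theta})$.

### 5.1 The Algorithm

A *plan* for a block $B$ consists of a bundle $T$ of $B$ and, recursively, a plan for every child outside $N(T)$. A plan for the root is determined by the set of instances it selects, so there are at most $2^n$ of them. Given *fees* $c_B(T)\ge0$ for all blocks and bundles, the *gain* of a plan is the sum of the fees of its choices.

Suppose that every block $B$ has a distribution $p_B$ on its bundles. Drawing bundles from the root downwards gives a random plan. For a child $C$ of $B$, let $q_C=\Pr_{T\sim p_B}[C\in N(T)]$. The plan reaches a block $C$ with probability $y_C$, where
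$$y_{\mathrm{root}}=1,\qquad y_C=y_B(1-q_C).$$
Its expected gain is
$$U=\sum_By_B\sum_Tp_B(T)\,c_B(T).$$

A *trial* turns the distributions $p_B$ into a schedule and a system of fees.

1. Every non-root block $D$ independently draws a bundle $T_D\sim p_D$ and a uniform time $t_D\in[0,1]$. The block is *on* if $t_D\le\theta$.
2. A non-root proper ancestor $A$ of $D$ *vetoes* $D$ if $A$ is on and the child of $A$ containing $D$ belongs to $N(T_A)$. Let $\mathrm{own}(D)$ be the lowest block that vetoes $D$, or the root if there is none.
3. For each block $B$ and each $t\le\theta$, define the *pool*
$$P_B(t)=\bigcup\{T_D:\ t_D<t,\ \mathrm{own}(D)\preceq B\}.$$
4. Take the bundles of the blocks that are on and not vetoed, in order of time. Let $S$ consist of those of their instances that have positive marginal value with respect to all instances preceding them in this list. Within a bundle, use the fixed order.
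5. Independently draw $\tau\in[0,\theta]$ with density $\omega/\alpha$. Put
$$h_B=\sum_{D:\ \mathrm{own}(D)=B,\ t_D<\tau}m(T_D\mid P_B(t_D)),$$
and add $f(\emptyset)$ to $h_{\mathrm{root}}$. The fees are
$$c_B(T)=h_B+m(T\mid P_B(\tau)).$$

The pool $P_B$ disregards precisely the vetoes cast by blocks $A\preceq B$. Pools grow with time and as $B$ moves down the tree.

The set $S$ is a schedule. Indeed, two contributing blocks are either disjoint, or one is an ancestor of the other and does not veto it. By submodularity,
$$f(S)\ \ge\ V:=f(\emptyset)+\sum_{D\text{ on},\ \mathrm{own}(D)=\mathrm{root}}m(T_D\mid P_{\mathrm{root}}(t_D)).\tag{1}$$

Each block contributes to at most one $h_B$, so every plan has gain at most $G=3nF$. Let $n_0$ be the number of blocks. We perform $M=k^2(9n^3+n_0)$ trials, choosing the distribution on plans by Lemma 2.2. Section 5.3 shows that this distribution is given by computable distributions $p_B$. We output the best schedule found.

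Let $\bar c$ be the average of the fees over the trials. Define $v(B)$ as the largest gain of a plan for $B$ under $\bar c$, that is,
$$v(B)=\max_T\Big(\bar c_B(T)+\sum_{C\notin N(T)}v(C)\Big),\tag{2}$$
where $C$ ranges over children of $B$. For monotone $f$ set $\lambda=0$. Otherwise, let $\lambda$ be the maximum, over non-root blocks $D$, of the fraction of trials in which $t_D<\tau$.

### 5.2 Analysis

**Lemma 5.1.** *The pair $(v,\lambda)$ is always a certificate.*

**Proof.** Taking $T=\emptyset$ in (2) gives (C1).

Let $O$ be a schedule of kept instances. Let $\mathcal B$ consist of the root and of all blocks whose subtrees have an assigned instance of $O$. This family is closed under taking ancestors. In one trial, put $Q=\bigcup_{B\in\mathcal B}P_B(\tau)$.

Add the bundles of $Q$ in order of time. When $T_D$ is added, all of $P_{\mathrm{own}(D)}(t_D)$ is already present. Hence $f(Q)\le\sum_{B\in\mathcal B}h_B$. Adding the sets $O_B$ next gives
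$$f(O\cup Q)\le\sum_{B\in\mathcal B}c_B(O_B).$$

Average this over the trials. For monotone $f$, the left-hand side is at least $f(O)$. In general, each instance belongs to $Q$ in at most a $\lambda$ fraction of the trials. Lemma 2.1, applied to $f(O\cup\cdot)$ and a uniformly chosen trial, then bounds the average below by $(1-\lambda)f(O)$. In either case,
$$(1-\lambda)f(O)\le\sum_{B\in\mathcal B}\bar c_B(O_B).$$

A child of $B$ that belongs to $\mathcal B$ is not contained in an instance of $O_B$. It is therefore outside $N(O_B)$ or in $\partial I$ for some $I\in O_B$. By (2),
$$\bar c_B(O_B)+\sum_{\text{children }C\in\mathcal B}v(C)\le v(B)+E_v(O_B).$$
Summing over $B\in\mathcal B$ and cancelling gives (C2). □

The parameters were chosen for the following inequality.

**Lemma 5.2.** *Put $\kappa=(1-\sqrt\gamma)^2$ and $H(t)=z(t)(1-\kappa t)-\theta$. Then $\int_0^\theta Hg\ge0$ for every bounded, nonnegative, nonincreasing function $g$.*

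**Proof.** It suffices to show $\int_0^sH\ge0$ for all $s\le\theta$. As $\kappa>1/2$, we have $H''(t)=\omega(t)(1-2\kappa-\kappa t)<0$. So $H$ is concave, and it is enough to check that the following two numbers are positive:
$$H(0)=1-\alpha-\theta,$$
$$\int_0^\theta H=\alpha+\gamma\theta-\theta^2-\kappa\Big(\tfrac{\gamma\theta^2}{2}+(1-\gamma)(\theta-1+e^{-\theta})\Big).$$
Their values, rounded, are as follows.

| $\theta$ | $\gamma$ | $\kappa$ | $e^{-\theta}$ | $\alpha$ | $H(0)$ | $\int_0^\theta H$ |
|---|---|---|---|---|---|---|
| 0.569 | 0.01 | 0.81 | 0.566091 | 0.42957 | 0.0014 | 0.0019 |
| 0.54 | 0 | 1 | 0.582748 | 0.41725 | 0.0427 | 0.0029 |

□

**Proposition 5.3.** *For arbitrary distributions $p_B$, a trial satisfies $\mathbb E f(S)\ge\alpha\,\mathbb E U$.*

**Proof.** By (1), it suffices to prove $\mathbb EV\ge\alpha\,\mathbb EU$. The constant $f(\emptyset)$ contributes $f(\emptyset)$ to the left and $\alpha f(\emptyset)$ to the right, so we ignore it. We divide the other terms among the non-root blocks. All integrals are over $t\in[0,\theta]$.

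*Step 1: the contributions of one block.* Fix a block $D$. Let $A_0=\mathrm{root},A_1,\dots,A_d,A_{d+1}=D$ be the path to it. Write $y_i=y_{A_i}$ and $q_i=q_{A_{i+1}}$. Then $y_1=1$ and $y_{i+1}=y_i(1-q_i)$.

Let $\mathbb E_t$ denote expectation conditioned on $t_D=t$. Define
$$G_i(t)=\mathbb E_t\big[\mathbf 1\{\mathrm{own}(D)\preceq A_i\}\,m(T_D\mid P_{A_i}(t))\big]\qquad(0\le i\le d),$$
$$\Psi_i(t)=\mathbb E_t\big[\mathbf 1\{\mathrm{own}(D)=A_i\}\,m(T_D\mid P_{A_i}(t))\big]\qquad(1\le i\le d).$$

The block $D$ contributes $\int G_0$ to $\mathbb EV$. Since $\Pr[\tau>t]=W(t)/\alpha$, its terms in the sums $h_B$ contribute $\int W\,(G_0+\sum_iy_i\Psi_i)$ to $\alpha\,\mathbb EU$.

The terms $m(T\mid P_D(\tau))$ in the fees of $D$ contribute at most $\int\omega\,y_DG_d$. To see this, replace the draw of $D$ by $(T,t)$, with $T\sim p_D$ independent of the trial. The resulting pool $P_{A_d}(t)$ is contained in the original pool $P_D(t)$, because the latter disregards the vetoes of $D$.

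So $D$ contributes to $\alpha\,\mathbb EU$ at most
$$K_D=\int\Big(\omega\,y_DG_d+WG_0+W\sum_{i=1}^dy_i\Psi_i\Big).$$
Using $z=\omega+\gamma$ and $z+W=1$, and telescoping $y_DG_d-G_0$, we obtain
$$K_D+\gamma y_D\int G_d-\int G_0=\sum_{i=1}^dy_i\int X_i,\tag{3}$$
where
$$X_i=z\,\big((1-q_i)G_i-G_{i-1}\big)+W\Psi_i .$$

*Step 2: one ancestor.* Fix $i\ge1$, and write $A=A_i$ and $q=q_i$. Since $P_{A_{i-1}}(t)\subseteq P_A(t)$, we have $G_{i-1}\ge G_i-\Psi_i$. Therefore
$$X_i\le\Psi_i-qzG_i.\tag{4}$$

Conditioned on $t_D=t$, consider the random variables
$$Z=\mathbf 1\{\mathrm{own}(D)\preceq A\}\,m(T_D\mid P_A(t)\setminus T_A),$$
$$Z'=\mathbf 1\{\mathrm{own}(D)\preceq A\}\,m(T_D\mid P_A(t)).$$
We have $0\le Z'\le Z$, and $Z'=Z$ unless $t_A<t$. The variable $Z$ does not depend on the draw of $A$, because both the indicator and the pool disregard the vetoes of $A$.

Put $g(t)=\mathbb E_tZ$. This function is nonincreasing, since $D$ is on for every $t\le\theta$ and only the size of the pool changes with $t$. Put $\Delta(t)=\mathbb E_t[Z-Z']$, so that $G_i=g-\Delta$.

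Split $\Delta=\Delta^1+\Delta^0$ according to whether $A$ vetoes $D$ or not. A veto has probability $\theta q$. The event that $t_A<t$ and there is no veto has probability $t(1-q)$. By the independence of $Z$,
$$\Psi_i=\theta q\,g-\Delta^1,\qquad 0\le\Delta^0\le t(1-q)\,g.$$
Substituting in (4) and using $qz\le1$,
$$X_i\le q(\theta-z)\,g+qz\,\Delta^0\le q(\theta-z)\,g+\gamma\Delta+(qz-\gamma)^+(1-q)\,t\,g.$$
For $q>0$, the bound $z\le1$ and the inequality $q+\gamma/q\ge2\sqrt\gamma$ give
$$(qz-\gamma)^+(1-q)\le qz\,(1-\gamma/q)^+(1-q)\le\kappa\,qz.$$
For $q=0$ both ends vanish. Hence $X_i\le\gamma\Delta-qHg$, and Lemma 5.2 yields
$$\int X_i\le\gamma\int\Delta.\tag{5}$$

If $\gamma=0$, then (3) and (5) give $K_D\le\int G_0$. Summing over $D$ finishes the proof in that case. Assume from now on that $\gamma>0$, so $f$ is monotone and $m(T\mid P)=f(T\mid P)$.

*Step 3: the overlap terms.* Write $\Delta_{A,D}$ for the function $\Delta$ above, and $G^D$ for the function $G_d$ of the block $D$. We claim that every non-root block $A$ satisfies
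$$\sum_{D\text{ strictly below }A}\int\Delta_{A,D}\ \le\ \int G^A.\tag{6}$$

Put $P^-(t)=P_A(t)\setminus T_A$. The left-hand side of (6) is the expectation of a sum over the blocks $D$ strictly below $A$ with $\mathrm{own}(D)\preceq A$ and $t_A<t_D\le\theta$. The term of $D$ is
$$f(T_D\mid P^-(t_D))-f(T_D\mid P^-(t_D)\cup T_A)=f(T_A\mid P^-(t_D))-f(T_A\mid P^-(t_D)\cup T_D).$$

These terms are nonnegative, so we may extend the sum to all bundles that enter $P^-$ after time $t_A$. The extended sum telescopes. By monotonicity it is at most $\mathbf 1\{A\text{ on}\}\,f(T_A\mid P^-(t_A))$. The set $P^-(t_A)$ contains the pool of the parent of $A$ at time $t_A$. The expectation is therefore at most $\int G^A$, which proves (6).

Finally, sum (3) over all $D$. By (5) and (6), the right-hand sides total at most $\gamma\sum_Ay_A\int G^A$. This cancels the middle terms on the left and leaves $\sum_DK_D\le\mathbb EV-f(\emptyset)$. □

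**Proof of Theorem 1.1.** Run the scheme of Section 3 with this procedure, and return the best schedule found in any trial.

In each run, Lemma 2.2 shows that the average of $U$ over the trials is at least
$$v(\mathrm{root})-3nF\sqrt{n/M}\ \ge\ v(\mathrm{root})-\mathrm{OPT}/k.$$
Proposition 5.3 applies to every trial conditioned on the past. Lemma 5.1 and Proposition 3.3 hold for every outcome. The expected profit of the output is therefore at least
$$\alpha\,(1-\mathbb E\bar\lambda-9/k)\,\mathrm{OPT}.$$

For monotone $f$ we have $\bar\lambda=0$ and $\alpha>0.4295>3/7$, so a large constant $k$ suffices.

In general, the event $t_D<\tau$ has probability $\mathbb E\tau=(\theta-\alpha)/\alpha$, independently in each trial. Its frequency has variance at most $1/M$ for each block. Hence
$$\mathbb E\lambda\le\mathbb E\tau+\sqrt{n_0/M}\le\mathbb E\tau+1/k.$$
As $k$ grows, the guarantee tends to $\alpha(1-\mathbb E\tau)=2\alpha-\theta>0.294$. □

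### 5.3 Implementation Issues

Exponential weights can be maintained without listing the plans, by the usual dynamic program [18]. Let $\hat c_B(T)$ be the total of the past fees. From the leaves upwards, compute
$$Y_B=\sum_Te^{\eta\hat c_B(T)}\prod_{C\notin N(T)}Y_C,$$
and let $p_B(T)$ be the term of $T$ divided by $Y_B$. Drawing from these distributions gives each plan exactly the probability required by Lemma 2.2.

There are $O(\log n)$ runs for fixed $k$, each with polynomially many trials and bundles. A trial depends on the random times only through their order and their position relative to $\theta$. Polynomially many bits of precision make all rounding and sampling errors negligible, and the strict inequalities in the last proof absorb them. The degree of the running time is dominated by the enumeration of bundles, and is $k^{O(k)}$.

## 6 Applications

**Activities.** Let $g$ be a monotone submodular function on a set of activities, and let $f(S)$ be its value on the activities represented in $S$. Then $f$ is monotone submodular, and repeated instances of an activity can be removed from the output without loss. The same is true of the instance-dependent profits of [1]. Time windows with integer data and a polynomially bounded horizon can be expanded into explicit lists.

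**Parallel machines.** For unrelated machines, each instance names its machine. Placing the machines' time axes one after another gives a single-machine problem with the same function, so Theorems 1.1 and 1.2 apply. For identical machines and monotone $f$, copy each instance to every machine and evaluate a set of copies by its set of originals. This function is again monotone submodular, so the monotone guarantees apply.

**Rings.** Suppose that the instances are arcs of a circle and must be pairwise disjoint. At most one selected arc contains a given point. Try each choice $I$ of this arc, and also the choice of none. Delete the conflicting arcs and the other arcs through the point. What remains is a problem on a line with the function $f(\cdot\cup\{I\})$, or $f$ itself. All three factors are preserved.

**Bandwidth allocation.** Now each instance has a width $w(I)\in(0,1]$, and the total width at any time must be at most 1. Let $f$ be monotone, with $f(\emptyset)=0$. Instances wider than $1/2$ can be selected together only if they are disjoint, so Theorem 1.1 applies to them.

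For the remaining, *narrow* instances, we combine the stack algorithm of [1] with the threshold rule of [9, 16]. Let $\beta=1/\sqrt2$ and scan the instances by end-time. For an instance $I$, let $m_I$ be its marginal value with respect to the stack, and put
$$a_I=2w(I)\sum_{J\text{ in the stack},\ J\cap I\ne\emptyset}\delta_J .$$
If $m_I>(1+\beta)a_I$, push $I$ and set $\delta_I=m_I-a_I$. At the end, pop the stack and add each instance that fits to the output $S$.

Let $\delta=\sum_J\delta_J$. A popped instance that does not fit meets previously popped instances of $S$ with total width above $1/2$. Hence
$$f(S)\ge\sum_{I\in S}m_I=\sum_{I\in S}(\delta_I+a_I)\ge\delta.$$
The whole stack has profit at most $(1+1/\beta)\delta$. All later-scanned instances that meet $J$ share a point just before its end. So in any feasible narrow solution, the instances outside the stack have marginal values totalling at most $2(1+\beta)\delta$. The narrow optimum is thus at most $(3+2\sqrt2)f(S)$.

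The optimum is at most the sum of the wide and narrow optima. Since $7/3+3+2\sqrt2<8.17$, the better of the two solutions has expected profit at least $\mathrm{OPT}/8.17$.
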